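# An Exponential Lower Bound for Computing Bounded Bid Prices from Sample Path Derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the smoothed network revenue management problem with a strictly increasing smoothing function, small capacity perturbations and bid prices below a fixed cap. To any instance we can attach a side network with O(n) flight legs, at most three legs per itinerary and dependent requests, whose revenue is arbitrarily small and constant in expectation. With probability 1 − O(2⁻ⁿ), the sample path derivative is then computed as if unsold seats had salvage values of our choice. When fares are additive over legs, this can erase or reverse the derivative. Consequently, in the worst case, every method that observes only derivatives at bid prices below the cap needs exponentially many observations to earn a fixed fraction of the best revenue, or to find an approximately stationary point. For perturbations of inverse polynomial size, polynomially many observations give an approximately stationary point if itineraries have at most two legs, or if revenues are observed instead.

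## 1 Introduction

Bid prices are a standard way for airlines to control sales over a flight network, and simulation is a natural way to tune them. Section 3 of the source paper, like Topaloglu (2008), smooths the bid price policy and follows the sample path derivatives of its revenue. Proposition 2 there shows that the gradient of the expected revenue converges to zero w.p.1, but it gives neither a rate nor a revenue guarantee. Our goal is to find out how far this result can be improved by making better use of the same derivatives.

Our main result is a construction that separates what the derivatives report from what the bid prices earn. We append to an arbitrary instance some cheap requests for itineraries with at most three legs. For bid prices below a cap chosen in advance, the expected revenue changes only by a small constant, so its gradient does not change at all. Yet, outside an event of exponentially small probability, the sample path derivative is that of a different objective function. The construction works for all sufficiently small capacity perturbations, including none.

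This gives instances on which the method of the source paper lowers the expected revenue at each of exponentially many iterations, with high probability and for any step sizes. It also gives instances on which the observed derivatives are exactly zero with high probability. Therefore, the lower bound extends to every method that sees only derivatives and respects the cap. Averaging, momentum, clipping, restarts and common random numbers do not help.

We close with upper bounds for finding approximately stationary points under positive perturbations. They show that the lower bound needs three legs per itinerary, that it fails once revenues are observed, and that its exponent has the right order in the number of requests.

Our instances are designed to be difficult and their requests are dependent, as the model of the source paper permits. They do not conflict with its computational results. We discuss earlier work alongside the results to which it relates.

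## 2 A Smoothed Version of the Multiple Leg Problem

There are $m$ flight legs with initial capacities $x_1$, and $\tau$ requests. Request $t$ has fare $r_t\in[0,\bar r]$ and uses the legs marked by $a_t\in\{0,1\}^m$. An empty request has $r_t=0$ and $a_t=0$. The process $\omega=\{(r_t,a_t)\}$ may have any distribution.

### 2.1 Sales and Revenue

We fix a function $\theta$ with limits $0$ at $-\infty$ and $1$ at $\infty$, whose derivative is positive, bounded and Lipschitz. The logistic function is an example. Just before request $t$, leg $i$ receives a perturbation $\alpha_{it}$ that is uniform on $[0,\varepsilon]$ and independent of everything else. Under bid prices $\lambda$, we have

$$u_t=\min\Big\{\min_{i:\,a_{it}=1}(x_{it}+\alpha_{it}),\ \theta(r_t-a_t\cdot\lambda)\Big\},\qquad x_{t+1}=x_t+\alpha_t-u_ta_t. \tag{1}$$

The sample path revenue is $R(\lambda)=\sum_t r_tu_t$ and the objective function is $F(\lambda)=\mathbb E\{R(\lambda)\}$.

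Given a cap $\Lambda\ge1$, we let $B=[0,\Lambda]^m$. For $\varepsilon>0$, we measure stationarity over $B$ by

$$\Gamma(\lambda)=\max_{\lambda'\in B}\nabla F(\lambda)\cdot(\lambda'-\lambda).$$

### 2.2 Derivative Methods

Algorithm 2 of the source paper is the following.

**Algorithm A**

**Step 1.** Choose $\lambda^1$ and set $k=1$.

**Step 2.** On a new sample path, set $\lambda^{k+1}=\lambda^k+\sigma^k\nabla R(\lambda^k)$, where $\sigma^k>0$.

**Step 3.** Repeat Step 2 with $k+1$ in place of $k$.

More generally, a *derivative method* repeatedly chooses a point in $B$ and observes $\nabla R$ there, on either a new or a previously used sample path. It finally returns a point $\lambda^{\rm out}\in B$. It may be adaptive and randomized, and it knows the network, the fares and the family of instances that it faces. It does not observe the requests or the revenues.

Simulation based optimization of network controls goes back to Bertsimas and de Boer (2005), who use finite differences. Sample path derivatives of a continuous model are used by van Ryzin and Vulcano (2008) for protection levels and by Topaloglu (2008) for bid prices. The convergence results in the last two papers are asymptotic. We know of no published lower bound on the number of iterations of these methods.

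## 3 A Side Network That Changes the Derivative but Not Its Expectation

An *extension* of an instance adds new legs and appends new requests after request $\tau$. It leaves the original requests and their sales unchanged. We write $\hat R$ and $\hat F$ for its revenue functions, and regard $R$, $F$ and the original leftover capacities $x_{\tau+1}$ as functions of the extended bid price vector. We let $c\ge1$ be an integer that bounds the original capacities.

**Proposition 1.** *Fix an instance, a vector $\mu\in\mathbb R^m$, a tolerance $\eta>0$ and a cap $\Lambda$. There is a constant $C$ such that, for every $n\ge1$, there is an extension with at most $Cn$ legs and $Cn$ requests for which the following statements hold whenever $0\le\varepsilon\le1/(Cn)$ and all components of $\lambda$ are at most $\Lambda$.*

*(a) We have $0\le\hat R(\lambda)-R(\lambda)\le\eta$ on every sample path.*

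*(b) The difference $\hat F(\lambda)-F(\lambda)$ does not depend on $\lambda$.*

*(c) With probability at least $1-C2^{-n}$, the function $\hat R-R-\mu\cdot x_{\tau+1}$ is constant on a neighborhood of $\lambda$.*

*The new legs have integer capacities of at most $88c$. The new itineraries have positive fares and at most three legs. Neither $C$ nor the added legs and requests depend on $\varepsilon$ or on the distribution of $\omega$.*

To interpret this result, suppose that the fares are additive, meaning that $r_t=a_t\cdot\pi$ for a fixed vector $\pi$. This holds, for example, whenever each itinerary has a leg of its own. By (1), $R+\pi\cdot x_{\tau+1}$ does not depend on $\lambda$. On the event in (c), we then have

$$\nabla\hat R(\lambda)=0\ \text{ if }\mu=\pi,\qquad\quad \nabla\hat R(\lambda)=-\nabla R(\lambda)\ \text{ if }\mu=2\pi, \tag{2}$$

the latter wherever $R$ is differentiable. The derivative remains unbiased because it is very large on the remaining event.

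The closest earlier work is by Suh et al. (2022). They observe that a steep ramp in a simulator can make an unbiased derivative look biased in finite samples, which they call empirical bias. Parmas et al. (2018) and Metz et al. (2021) study derivatives whose variance explodes in chaotic systems. These papers compare particular estimators. Here we prescribe the apparent bias exactly, preserve the objective function, and do so within (1) with unit consumption and bounded capacities.

We also borrow three familiar devices. These are the generation of exponential slopes by composition (Telgarsky 2016), the extraction of binary digits (Bartlett, Maiorov and Meir 1998), and unbiased rounding by dither (Schuchman 1964).

The rest of this section proves Proposition 1.

### 3.1 Arithmetic with Remaining Capacities

We choose

$$H=22c,\qquad \theta_0=\theta(-3\Lambda),\qquad N=\lceil(4H+1)/\theta_0\rceil,$$

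and an integer $\ell\ge1$ with $2^\ell\ge12H\|\mu\|_1/\eta$. Letting $\hat\tau$ be the total number of requests, we put $\zeta=\varepsilon\hat\tau$ and assume that

$$\zeta\le2^{-\ell-6}. \tag{3}$$

No leg will have an initial capacity above $4H$. Since $\hat\tau\ge N$, (3) implies $\varepsilon\le\theta_0$.

The new requests arrive in *blocks*, each consisting of $N$ consecutive requests for one itinerary. The *level* of a leg at a block is its initial capacity, plus all perturbations that it receives up to the end of the block, minus its sales before the block. We call these accumulated perturbations *offsets*. They lie in $[0,\zeta]$ and do not depend on $\lambda$. The letter $e$, with or without primes, always denotes an offset.

**Lemma 1.** *The total sales in a block equal the smallest level among its legs.*

*Proof.* The fare is positive and there are at most three legs, so the value $p$ of $\theta$ in (1) is at least $\theta_0$. This remains true for bid prices slightly above the cap.

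Let $z_j$ be the smallest, over the legs of the block, of the capacity at the start of the block plus the perturbations during its first $j$ requests. The cumulative sales satisfy $S_0=0$ and $S_j=\min\{S_{j-1}+p,z_j\}$. Hence

$$S_N=\min\Big\{Np,\ \min_{1\le j\le N}\,[z_j+(N-j)p]\Big\}.$$

We have $z_N\le z_j+(N-j)\varepsilon$ and $z_N\le4H+1\le Np$. Since $\varepsilon\le p$, the minimum is $z_N$. ∎

We say that a leg carries the *signal* $s$ if its level is $H+s$ at the block that reads it. All of our signals will satisfy $|s|\le21c$. Under this bound, Lemma 1 gives the following operations.

**Negated sum.** Given legs carrying $s_1,\dots,s_j$ with $j\le3$, we take a new leg with capacity $(j+1)H$. For each input we use one block containing the input leg and the new leg. The new leg then carries

$$e-s_1-\dots-s_j .$$

Indeed, the bound on this expression gives $\sum_i(H+s_i)\le(j+1)H$. Thus the new leg never restricts sales, and each block empties its input leg.

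We call the case $j=1$ a *negation*. To *split* a signal, we place two new legs of capacity $2H$ in the block that reads it, which produces two negations. This is our only use of itineraries with three legs.

**Coin of size $\gamma$.** We take two new legs with capacities $H-\gamma$ and $H+\gamma$, and an independent fair sign $\xi$. The block that reads the coin uses the leg with capacity $H-\gamma\xi$, so the signal is $e-\gamma\xi$. The other leg is never used.

**Truncation at $\kappa\ge0$.** Given a leg $P$ carrying $s$, we take new legs $P'$ and $P''$ with capacity $H+\kappa$. We use the blocks $\{P,P'\}$, $\{P\}$ and $\{P',P''\}$ in this order. The first sells $H+\min\{s,\kappa+e\}$ and the second empties $P$. The third sells $\kappa+e'-\min\{s,\kappa+e\}$, which is at most $H+\kappa$, and empties $P'$. Therefore, $P''$ carries

$$\min\{s,\kappa+e\}+e''-e'.$$

The two legs of a coin have identically distributed perturbations, so the offset of the chosen leg is independent of the sign. Consequently, the signs remain independent and fair when we condition on the original sample path and on the offsets of all used legs. We condition on these from now on. By an *error* we mean a function of the offsets alone.

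### 3.2 Amplifiers

We write $\operatorname{med}$ for the median of three numbers and let $\gamma\in\{c,4c\}$.

A *stage* splits its input $s$ and takes the negated sum of the two results and a coin of size $\gamma$. This gives $2s+\gamma\xi$ up to an error of at most $3\zeta$. The stage then truncates at $2\gamma$, negates, truncates at $2\gamma$ and negates again. Its output is

$$\operatorname{med}\{L,\ 2s+\gamma\xi+d,\ U\}, \tag{4}$$

where $d$, $L+2\gamma$ and $U-2\gamma$ are errors of magnitude at most $7\zeta$. Omitting the coin gives (4) with $\xi=0$. If $|s|\le8c+7\zeta$, then the output satisfies the same bound, and all signals inside the stage have magnitude at most $20c+21\zeta\le21c$.

A *$(\gamma,q)$-amplifier* consists of $q$ stages without coins followed by $n$ stages with coins.

**Lemma 2.** *For an input with $|s|\le8c$, the output of a $(\gamma,q)$-amplifier is*

$$\operatorname{med}\{L,\ 2^{q+n}(s+z)+\gamma\,\Xi,\ U\}, \tag{5}$$

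*where $z$, $L+2\gamma$ and $U-2\gamma$ are errors of magnitude at most $7\zeta$, and $\Xi$ is uniform on the odd integers in $(-2^n,2^n)$. For each fixed input, (5) is constant near that input with probability at least $1-3\cdot2^{-n}$.*

*Proof.* If $s\ge2\gamma-7\zeta$, then the middle term of (4) is at least $3\gamma-21\zeta\ge2\gamma+7\zeta$. Thus each stage is constant on $[2\gamma-7\zeta,\infty)$, and likewise on $(-\infty,-2\gamma+7\zeta]$. It follows that removing the limits $L$ and $U$ from every stage except the last does not change the output.

Composing the remaining affine maps gives (5), with $z=\sum_i2^{-i}d_i$ and $\Xi=\sum_{i=1}^n2^{n-i}\xi_{q+i}$. The $2^n$ possible values of the middle term of (5) are spaced $2\gamma$ apart, while $U-L<6\gamma$. At most three of them lie in $[L,U]$. ∎

### 3.3 Doublers and Rounders

Our first use of an amplifier is to double the slope of a signal while barely increasing its range.

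A *doubler* splits its input $s$. It sends one result through a $(c,\ell+3)$-amplifier and a negation. It doubles the other result by a split and a negated sum. Its output is the negated sum of the two branches. By (5), this is

$$T(s)=2s+d+\operatorname{med}\{L,\ 2^{\ell+3+n}(z'-s),\ U\}, \tag{6}$$

where $|d|\le6\zeta$ and $|z'|\le8\zeta+c2^{-\ell-3}$. Here $z'$ depends on the coins, but not on $s$. By (3), each of $|d|$, $|z'|$, $|L+2c|$ and $|U-2c|$ is at most $\nu=c2^{-\ell-2}$.

**Lemma 3.** *If a signal of magnitude at most $2c$ passes through $\ell$ successive doublers, then all of their outputs have magnitude at most $3c$.*

*Proof.* Suppose that $|s|\le2c+b$ with $b\ge0$. If $s\ge z'$, then

$$T(s)=\max\big\{2s+d+L,\ \ 2s+d+2^{\ell+3+n}(z'-s)\big\}.$$

The first term lies between $-2c-4\nu$ and $2c+2b+2\nu$. The second is at most $2z'+d\le3\nu$. The case $s\le z'$ is symmetric, so $|T(s)|\le2c+2b+4\nu$. Starting from $b=0$, the excess over $2c$ after at most $\ell$ doublers is at most $4\nu(2^\ell-1)\le c$. ∎

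Our second use of an amplifier is to earn a revenue that usually has a nonzero slope, but has a constant mean.

A *rounder* with weight $w\ge0$ sends its input $s$ through a $(\gamma,0)$-amplifier with $\gamma=4c$. It takes the negated sum of the output $y$ and a new coin of size $\gamma$ with sign $\xi$, and truncates at zero. The result is

$$v=\min\{\gamma\xi-y,\ d_1\}+d_2,$$

with errors $|d_1|,|d_2|\le2\zeta$. The rounder then negates $v$ and empties the last leg with a single leg block.

We add a *premium* of $w$ to the fare of the block that reads $s$. We add a premium of $2w$ to the block that reads $v$ if $\xi=-1$, and to the last block if $\xi=1$. These three blocks sell $H+s$, $H+v$ and $H-v+e$, respectively. Therefore, the premium revenue lies in $[0,6wH]$ and equals

$$w(s-2\xi v)+3wH+2we\,\mathbf 1(\xi=1). \tag{7}$$

**Lemma 4.** *The expectation of (7) over the coins of the rounder is the same for all $s$ with $|s|\le3c+\zeta$.*

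*Proof.* Averaging over $\xi$ alone gives

$$\mathbb E_\xi\{2\xi v\}=\min\{\gamma-y,d_1\}-\min\{-\gamma-y,d_1\}=\operatorname{med}\{0,\ y+\gamma+d_1,\ 2\gamma\}.$$

This function of $y$ is constant for $y\ge U$ and for $y\le L$, so we may replace $y$ by the middle term of (5). Write $\Xi=2^n-1-2j$ and $Z=2^n(s+z+\gamma)+d_1$. Averaging over $j=0,\dots,2^n-1$, the sum telescopes:

$$\mathbb E\{2\xi v\}=2^{-n}\sum_j\operatorname{med}\{0,\ Z-2\gamma j,\ 2\gamma\}=2^{-n}\operatorname{med}\{0,\ Z,\ 2^{n+1}\gamma\}.$$

Since $|s+z+2^{-n}d_1|\le3c+10\zeta\le\gamma$, the last median is $Z$. Thus $\mathbb E\{s-2\xi v\}=-z-\gamma-2^{-n}d_1$, which does not depend on $s$. ∎

### 3.4 Proof of Proposition 1

For each original leg $i$, we append the following chain.

1. One block contains leg $i$ and a new leg with capacity $H$. It empties leg $i$, whose level is at most $c+\zeta$. The new leg carries $-x_{i,\tau+1}$ plus a term that depends only on the perturbations. This signal has magnitude at most $2c$.
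2. The signal passes through $\ell$ doublers, followed by one negation if $\mu_i>0$.
3. The result enters a rounder with weight $w_i=|\mu_i|2^{-\ell}$.

By Lemma 3, every amplifier has an input of magnitude at most $3c+\zeta$. Hence the formulas above give signals of magnitude at most $21c$ throughout. By induction over the blocks, they describe the actual sales.

There are $O(m\ell(n+\ell))$ new legs and blocks. For a sufficiently large $C$, the size bounds hold and $\varepsilon\le1/(Cn)$ implies (3).

Apart from the premiums, each new itinerary has a base fare of $f$ for every new leg that it uses. If there are $m'$ new legs, then we take $f=\eta/[2m'(4H+1)]$. Every new leg that is used is emptied by the last block containing it, so its total sales equal its capacity plus an offset. The revenue from the base fares therefore does not depend on $\lambda$, and it is at most $\eta/2$. The premium revenue is at most $6H\|\mu\|_12^{-\ell}\le\eta/2$. This proves (a).

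The coins of each rounder are independent of its input, so Lemma 4 proves (b).

For (c), fix $\lambda$. The coins of each amplifier are independent of its input. By Lemma 2, with probability at least $1-3m(\ell+1)2^{-n}$, every amplifier is constant near the input that it receives. All signals are continuous in the bid prices, so on this event every amplifier output is constant near $\lambda$.

By (6), each doubler then acts locally as $s\mapsto2s+\text{constant}$. In each rounder, $v$ is locally constant. By (7), the premium revenue of chain $i$ is locally $\mu_ix_{i,\tau+1}$ plus a constant. Taking $C\ge3m(\ell+1)$ proves (c). ∎

The new itineraries can be drawn as actual routes. We complete leg $i$ to a directed triangle of airports and assign each new leg of its chain to a side, so that the legs in each block have distinct sides. This can be done in the order of construction, with the legs of a coin assigned after the sum that reads them, because a negated sum has at most two other inputs. Each itinerary is then a nonstop trip, a one-stop trip or a round trip.

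## 4 A Lower Bound for Derivative Methods

By (2), we can leave a derivative method with no information about the demand. We apply this to a family of increasing fare sequences of the kind used by Ball and Queyranne (2009) to study booking without forecasts.

### 4.1 A Family of Instances

Fix an integer $K\ge2$. Choose $\rho\ge1$ with $\theta(\rho)\ge1-1/(2K)$ and $\theta(-\rho)\le1/(2K)$. There are legs $0,1,\dots,K$ with one seat each. For $j=1,\dots,K$, itinerary $j$ uses legs $0$ and $j$ and has fare $r_j=\rho K^j$. These fares are additive, with $\pi_0=0$ and $\pi_j=r_j$.

In *scenario* $h\in\{1,\dots,K\}$, there is one request for each of the itineraries $1,\dots,h$ in this order, followed by $K-h$ empty requests. We fix any cap $\Lambda\ge r_K$ and extend the scenarios by Proposition 1 with $\eta=1$. All capacities are at most 88, all fares are at most $r_K$, and all itineraries have at most three legs. We use $\hat F_h$ and $\hat\Gamma_h$ for extended scenario $h$, and $B$ now denotes the box for the extended network.

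Set $\lambda_j=\Lambda$ for $1\le j<h$ and all other bid prices to zero. Each request before $h$ then takes at most $1/(2K)$ of a seat, so request $h$ takes at least half a seat. Therefore,

$$\max_B\hat F_h\ge r_h/2. \tag{8}$$

### 4.2 Lower Bounds

**Proposition 2.** *Use $\mu=\pi$ in the family above. There are constants $C,\delta>0$, depending only on $K$, $\rho$, $\Lambda$ and $\theta$, with the following property. For every $n$, the instances have at most $Cn$ legs and requests. If $0<\varepsilon\le1/(Cn)$, then for every derivative method that makes at most $Q$ observations,*

*(i) some scenario $h$ satisfies $\ \mathbb E\{\hat F_h(\lambda^{\rm out})\}\le\big(10/K+CQ2^{-n}\big)\max_B\hat F_h$;*

*(ii) some scenario $h$ satisfies $\ \mathbb E\{\hat\Gamma_h(\lambda^{\rm out})\}\ge\delta\,(1-CQ2^{-n})$.*

*Proof.* Fix the internal randomization of the method and run it with every observation replaced by zero. This determines at most $Q$ queries and an output $\lambda^\circ$, none of which depends on the scenario or the sample paths. By (2) and a union bound, the actual run coincides with this run with probability at least $1-CQ2^{-n}$ in every scenario. The union bound does not require different queries to use different sample paths.

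For (i), let $u_1,\dots,u_K$ be the sales in scenario $K$ under a given $\lambda\in B$. Their sum is at most $1+\zeta\le2$. The sales in scenario $h$ are $u_1,\dots,u_h$. Since $\eta=1\le r_h/K$, Proposition 1(a) gives

$$\hat F_h(\lambda)\le r_h\big(\mathbb E\{u_h\}+3/K\big).$$

By (8), the average over $h$ of $\hat F_h(\lambda)/\max_B\hat F_h$ is at most $10/K$. We apply this to $\lambda^\circ$, take expectations, and bound the ratio by one when the two runs differ.

For (ii), let $2\delta>0$ be the minimum of $\theta'$ over $[-2\Lambda,\Lambda]$. It suffices to show that $\hat\Gamma_1+\hat\Gamma_2\ge2\delta$ throughout $B$, since then $\mathbb E\{\hat\Gamma_h(\lambda^\circ)\}\ge\delta$ for some $h\in\{1,2\}$. By Proposition 1(b), we can use the gradients of the original instances.

Write $\theta_j'=\theta'(r_j-\lambda_0-\lambda_j)$. We have $\hat\Gamma_1=r_1\theta_1'(\lambda_0+\lambda_1)$, which settles the case $\lambda_0+\lambda_1\ge1$.

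Suppose that $\lambda_0+\lambda_1<1$. Letting $P$ be the probability that leg $0$ limits the second sale, we have

$$\partial F_2/\partial\lambda_1=(r_2P-r_1)\,\theta_1',\qquad \partial F_2/\partial\lambda_2=-r_2(1-P)\,\theta_2'.$$

Recall that $r_2\ge2r_1\ge4$. If $P\ge3/4$, then the first derivative is at least $2\delta$, and $\lambda_1$ can be raised by one within $B$. If $P<3/4$, then the second derivative is at most $-2\delta$. In this case $\lambda_2\ge1$, because otherwise both requests would have a value of $\theta$ of at least $3/4$, which forces $P=1$. Thus $\lambda_2$ can be lowered by one. In either case, $\hat\Gamma_2\ge2\delta$. ∎

Since $K$ is arbitrary, no derivative method with a subexponential number of observations guarantees any positive fraction of the best bid price revenue. The proof also covers methods that observe higher order derivatives, because $\hat R$ is locally constant.

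The cap matters in this argument, since sufficiently large bid prices would shut down the side network. It can be any number at least as large as the highest fare, although $C$ grows with it. The next result concerns Algorithm A exactly as stated, with no restriction on its iterates.

**Proposition 3.** *Use $\mu=2\pi$ in scenario 2, let $C$ be as in Proposition 1, and let $0<\varepsilon\le1/(Cn)$. Start Algorithm A from $\lambda^1=0$ with any positive step sizes. With probability at least $1-CQ2^{-n}$,*

$$\frac6K\,\max_B\hat F_2\ \ge\ \hat F_2(\lambda^1)>\hat F_2(\lambda^2)>\dots>\hat F_2(\lambda^{Q+1}).$$

*Proof.* At and near any $\lambda\le0$, leg $0$ limits the second sale on every sample path. Hence

$$R(\lambda)=r_2(1+\alpha_{01}+\alpha_{02})-(r_2-r_1)\,\theta(r_1-\lambda_0-\lambda_1).$$

Whenever (2) holds, the iteration strictly lowers $\lambda_0$ and $\lambda_1$ and leaves the other bid prices unchanged. The iterate stays nonpositive and $F_2$ strictly decreases. By Proposition 1(b), so does $\hat F_2$. A union bound over the first $Q$ iterations gives the stated probability.

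Finally, $2^\ell\ge K$ and (3) give $\zeta\le1/(2K)$. Thus

$$\hat F_2(0)\le r_1+r_2\big(1/(2K)+\zeta\big)+1\le3r_2/K,$$

and (8) gives the first inequality. ∎

## 5 Upper Bounds for Two Leg Itineraries and for Revenue Observations

We now show which features are needed for Proposition 2(ii). We assume that $0<\varepsilon\le1$ and let $b$ bound both $\theta'$ and its Lipschitz constant. We put $M=\tau\bar r$, so that $0\le R\le M$.

### 5.1 Smoothness of the Objective Function

The proof of the next lemma differentiates the distribution of the perturbations, in the manner of the weak derivatives of Pflug (1996).

**Lemma 5.** *On every network, $\nabla F$ is Lipschitz with a constant $\beta$ that is polynomial in $m$, $\tau$, $\bar r$, $b$ and $1/\varepsilon$.*

*Proof.* Fix $\omega$ and treat the values $p_t=\theta(r_t-a_t\cdot\lambda)$ as free parameters in $(0,1)$. Let $V_t(x,p)$ be the expected revenue from request $t$ onward, starting with capacities $x$. Define

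$$\psi_t(y,p)=r_tu+V_{t+1}(y-ua_t,p),\qquad u=\min\Big\{p_t,\ \min_{i:\,a_{it}=1}y_i\Big\}.$$

Then $V_t(x,p)=\mathbb E\{\psi_t(x+\alpha_t,p)\}$, and both functions take values in $[0,M]$. We put $W=2m/\varepsilon$ and use the $1$-norm for the Lipschitz constants below.

Let $y_t=x_t+\alpha_t$. Given $y_t$, the vector $y_{t+1}$ is uniform on a cube with side $\varepsilon$ and lower corner $y_t-u_ta_t$. Shifting such a cube by $z$ changes the distribution by at most $\|z\|_1/\varepsilon$ in total variation. Thus, if two pairs $(x,p)$ are at distance $\Delta$, then their $y$-processes can be coupled to coincide except with probability $W\Delta/2$. When they coincide, the revenues differ by at most $\bar r\Delta$. It follows that $V_t$ is $MW$-Lipschitz. The map $(y,p)\mapsto(y-ua_t,p)$ is $2m$-Lipschitz, so $\psi_t$ is $3mMW$-Lipschitz.

Differentiating the integral over $\alpha_{it}$ gives

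$$\frac{\partial V_t}{\partial x_i}=\frac1\varepsilon\Big[\mathbb E\{\psi_t(x+\alpha_t,p)\mid\alpha_{it}=\varepsilon\}-\mathbb E\{\psi_t(x+\alpha_t,p)\mid\alpha_{it}=0\}\Big].$$

This derivative is bounded by $M/\varepsilon$ and is $3MW^2$-Lipschitz. Neither $y_t$ nor the function $V_{t+1}$ depends on $p_t$, so

$$\frac{\partial V_1}{\partial p_t}=\mathbb E\Big\{\mathbf 1\big(p_t<\min_{i:\,a_{it}=1}y_{it}\big)\,\big[r_t-a_t\cdot\nabla_xV_{t+1}(y_t-u_ta_t,p)\big]\Big\}.$$

The term in square brackets is bounded by $MW$. Changing $p$ by $\Delta$ has three effects. The distribution of $y_t$ changes by at most $W\Delta/2$ in total variation. The indicator changes on a set of values of $y_t$ with probability at most $W\Delta/2$. For fixed $y_t$, the term in square brackets changes by at most $6m^2MW^2\Delta$.

Therefore, $\partial V_1/\partial p_t$ is bounded by $MW$ and is $8m^2MW^2$-Lipschitz. The result follows from

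$$\nabla F(\lambda)=-\mathbb E\Big\{\sum_t\frac{\partial V_1}{\partial p_t}\,\theta'(r_t-a_t\cdot\lambda)\,a_t\Big\}. \qquad ∎$$

### 5.2 Stochastic Approximation with Batches

We use a standard projected method with batches; see Ghadimi, Lan and Zhang (2016). Given a target $\delta>0$, let $D=\Lambda\sqrt m$, $\chi=\min\{1,\delta/(\beta D^2)\}$ and $I=\lceil4M/(\chi\delta)\rceil$. Norms are now Euclidean.

**Algorithm B**

**Step 1.** Choose $\lambda^1\in B$.

**Step 2.** For $k=1,\dots,I$, form an estimate $g^k$ with $\mathbb E\|g^k-\nabla F(\lambda^k)\|\le\chi\delta/(8D)$. Let $\lambda^{k+1}$ be the projection of $\lambda^k+g^k/\beta$ onto $B$.

**Step 3.** Return one of $\lambda^1,\dots,\lambda^I$ uniformly at random.

**Proposition 4.** *For $0<\varepsilon\le1$, Algorithm B satisfies $\mathbb E\{\Gamma(\lambda^{\rm out})\}\le\delta$. There is a polynomial $\mathcal P$ in $m$, $\tau$, $\bar r$, $b$, $\Lambda$, $1/\varepsilon$ and $1/\delta$ such that it can be implemented with*

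*(i) $\mathcal P$ observations of $R$ on any network;*

*(ii) $\mathcal P$ observations of $\nabla R$ if every itinerary has at most two legs;*

*(iii) $4^\tau\mathcal P$ observations of $\nabla R$ on any network.*

*Proof.* The point $\lambda^{k+1}$ maximizes $g^k\cdot(\lambda-\lambda^k)-\frac\beta2\|\lambda-\lambda^k\|^2$ over $B$. We compare it with $\lambda^k+\chi(\lambda'-\lambda^k)$, where $\lambda'$ attains the maximum in $\Gamma(\lambda^k)$. Lemma 5 gives

$$F(\lambda^{k+1})-F(\lambda^k)\ge\chi\,\Gamma(\lambda^k)-\tfrac12\beta\chi^2D^2-2D\,\|g^k-\nabla F(\lambda^k)\|.$$

Summing over $k$ and taking expectations, we obtain

$$\mathbb E\{\Gamma(\lambda^{\rm out})\}\le\frac{M}{\chi I}+\frac{\beta\chi D^2}{2}+\frac\delta4\le\delta.$$

It remains to construct the estimates. For (i), we use one-sided differences within $B$, with step $h\le\Lambda/2$. Each component has bias at most $\beta h/2$ and magnitude at most $M/h$. An inverse polynomial $h$ and a polynomial batch size give the required accuracy.

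For (ii) and (iii), there are no ties in (1) w.p.1, and $R$ is Lipschitz with a deterministic constant. By bounded convergence, $\nabla R$ is unbiased. To bound it, let $\dot x_s=\partial x_s/\partial p_t$. We have $\dot x_{t+1}\in\{0,-a_t\}$. For $s>t$, there are two cases. If $p_s$ attains the minimum in (1), then $\partial u_s/\partial p_t=0$ and $\dot x_{s+1}=\dot x_s$. If leg $i$ attains it, then

$$\partial u_s/\partial p_t=\dot x_{is},\qquad \dot x_{s+1}=\dot x_s-\dot x_{is}\,a_s.$$

With at most two legs per itinerary, this update sets component $i$ to zero and changes at most one other component by the same amount. The $1$-norm of $\dot x_s$ cannot increase, so $|\partial R/\partial p_t|\le2M$. On any network, the largest magnitude of a component at most doubles, so $|\partial R/\partial p_t|\le2^\tau M$.

Consequently, $\|\nabla R\|$ is at most $2M\tau b\sqrt m$ in the first case and $2^\tau M\tau b\sqrt m$ in the second. Averaging independent observations proves (ii) and (iii). ∎

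On the instances of Proposition 2 with $\varepsilon=1/(Cn)$, an approximately stationary point can therefore be found from polynomially many revenues. For a sufficiently small fixed tolerance, the number of sample path derivatives needed for the same task is $2^{\Theta(n)}$.
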